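# One identity is enough: A short derivation of the solution manifold of two-layer linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that solve the same task can differ widely in their hidden representations. For two-layer linear networks, Braun, Grant and Saxe (2025) made this precise by parametrising all global minima, for arbitrary training data. Their derivation solves a singular matrix equation for the readout weights and then examines when that equation is solvable. We show that neither step is needed. The readout formula follows from multiplying one decomposition of the identity matrix by the readout, and the accompanying rank inequality follows because multiplication cannot increase rank. The same calculation gives an exact converse, which requires a stronger constraint than the published one. We also give short derivations of the least-squares and minimum-norm solutions, and correct the constraint stated for the former. All proofs use only elementary linear algebra.

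## 1 Introduction

To interpret the hidden activity of a trained network, one needs to know how much of that activity is dictated by the task. Linear networks allow an exact answer, because their optimal weights can be written down (Baldi and Hornik, 1989; Zhou and Liang, 2018). Braun, Grant and Saxe (2025), hereafter BGS, give a description designed for this purpose. Their main result (BGS, Theorem 3.1) expresses every optimal network as a core that performs the task, free terms that do not affect the training outputs, and a correction for interference with the core. Three companion theorems describe the solutions that minimise various norms.

Here, we give a shorter route to these results. The correction term appears to be something one must solve for. In fact, it is just the readout restricted to one of three orthogonal subspaces of the hidden layer, and it can be read off directly.

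Our **contributions** are as follows:

- We prove the main theorem of BGS in a few lines, with the same formulas and no assumptions on the data (Theorem 3.1a).
- We determine exactly which parameter values give solutions (Theorems 3.1b and 3.3), and show by example that the published rank constraints do not (Section 4).
- We obtain both minimum-norm families from one sum of squares, without Lagrange multipliers (Theorems 3.5 and 3.7).

The complete proof of the main theorem consists of Appendices A and B. No result of BGS is used.

## 2 Setting and preliminaries

We adopt the notation of BGS. The columns of $X\in\mathbb R^{N_i\times P}$ and $Y\in\mathbb R^{N_o\times P}$ are the training inputs and targets, and

$$\Sigma_{xx}=\tfrac1P XX^T,\qquad \Sigma_{yx}=\tfrac1P YX^T .$$

A network has input weights $W_1\in\mathbb R^{N_h\times N_i}$, readout weights $W_2\in\mathbb R^{N_o\times N_h}$ and hidden representations $H=W_1X$. Its loss is $\frac1{2P}\|W_2H-Y\|_F^2$.

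**Assumption 2.1.** The hidden layer has width $N_h\ge r$, where $r=\operatorname{rank}\Sigma_{yx}$.

This is implied by the assumption $N_h\ge\min(N_i,N_o)$ of BGS. Without it, the following equation has no solution.

**Definition 2.2.** A *general linear solution* (GLS) is a pair of weights with

$$W_2W_1\Sigma_{xx}=\Sigma_{yx}. \tag{1}$$

These are the normal equations of linear regression, so the GLS are the global minima of the loss. Together they form the *solution manifold*, whose points we write as $(\Omega_1,\Omega_2)$.

Let $^+$ denote the Moore–Penrose inverse. We fix compact singular value decompositions

$$X=ABC^T,\qquad \Sigma_{yx}\Sigma_{xx}^+=USV^T,\qquad YCC^T=MNO^T. \tag{2}$$

Both $S$ and $N$ are $r\times r$, and $\operatorname{im}V\subseteq\operatorname{im}A$ (Appendix A). Hence

$$P_{\mathrm r}=VV^T,\qquad P_{\mathrm i}=AA^T-VV^T,\qquad P_{\mathrm u}=I-AA^T$$

are mutually orthogonal projectors with sum $I$. They select the *relevant*, *irrelevant* and *unobserved* input directions.

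## 3 Parametrising the solution manifold

The four theorems below are numbered like their counterparts in BGS. Part (a) of the first is their main theorem, and part (b) supplies its converse.

**Theorem 3.1.** *(a) Every GLS can be written as*

$$
\begin{aligned}
\Omega_1&=Q\sqrt S\,V^T+\Gamma_1P_{\mathrm i}+\Gamma_2P_{\mathrm u},\\
\Omega_2&=U\sqrt S\,Q^++\Psi+\Gamma_3(I-HH^+),
\end{aligned}\tag{3}
$$

*where $Q\in\mathbb R^{N_h\times r}$ has full column rank, $\Gamma_1,\Gamma_2\in\mathbb R^{N_h\times N_i}$, $\Gamma_3\in\mathbb R^{N_o\times N_h}$, $H=\Omega_1X$,*

$$\Psi=-U\sqrt S\,Q^+\Gamma_1P_{\mathrm i}\left[(I-QQ^+)\Gamma_1P_{\mathrm i}\right]^+,$$

*and*

$$\operatorname{rank}(QQ^+\Gamma_1P_{\mathrm i})\le\operatorname{rank}\big((I-QQ^+)\Gamma_1P_{\mathrm i}\big). \tag{4}$$

*(b) For any $Q$ of full column rank and any $\Gamma_1,\Gamma_2,\Gamma_3$, the pair (3) is a GLS if and only if*

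$$\operatorname{im}Q\cap\operatorname{im}(\Gamma_1P_{\mathrm i})=\{0\}. \tag{5}$$

To see where (3) comes from, put $E=(I-QQ^+)\Gamma_1P_{\mathrm i}$. The hidden space splits orthogonally into the core $\operatorname{im}Q$, the further directions $\operatorname{im}E$ reached by irrelevant inputs, and the directions that the training inputs leave unoccupied:

$$I=QQ^++EE^++(I-HH^+). \tag{6}$$

Multiplying on the left by $\Omega_2$ turns these three terms into the three terms of the readout in (3). Condition (5) says that no irrelevant input has the same representation as a nonzero relevant one. The proof is in Appendix B.

We next turn to the solutions that minimise a norm. Their proofs are in Appendix C.

**Definition 3.2.** A *least-squares solution* (LSS) minimises $\|W_2W_1\|_F^2$ among all GLS.

**Theorem 3.3.** *The LSS are the pairs with $\Omega_2\Omega_1=\Sigma_{yx}\Sigma_{xx}^+$. They are exactly the pairs with $\Omega_1$ as in (3) and*

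$$\Omega_2=U\sqrt S\,Q^++\Psi+\Phi+\Gamma_3(I-\Omega_1\Omega_1^+), \tag{7}$$

*where*

$$\Phi=-(U\sqrt S\,Q^++\Psi)\,\Omega_1P_{\mathrm u}\left[(I-HH^+)\Omega_1P_{\mathrm u}\right]^+,$$

*$Q$ has full column rank, and the parameters are otherwise subject only to*

$$\operatorname{im}Q\cap\operatorname{im}(\Gamma_1P_{\mathrm i}+\Gamma_2P_{\mathrm u})=\{0\}. \tag{8}$$

The formulas are those of BGS. Condition (8) replaces their rank constraints, which describe a different set (Section 4.2).

**Definition 3.4.** A *minimum representation-norm solution* (MRNS) minimises $\|W_1X\|_F^2+\|W_2\|_F^2$ among all GLS.

**Theorem 3.5.** *The MRNS are exactly the pairs*

$$\Omega_1=R\sqrt N\,O^TX^++\Gamma_2P_{\mathrm u},\qquad \Omega_2=M\sqrt N\,R^T,$$

*where $R\in\mathbb R^{N_h\times r}$ satisfies $R^TR=I$ and $\Gamma_2$ is arbitrary.*

**Definition 3.6.** A *minimum weight-norm solution* (MWNS) minimises $\|W_1\|_F^2+\|W_2\|_F^2$ among all GLS.

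**Theorem 3.7.** *The MWNS are exactly the pairs*

$$\Omega_1=R\sqrt S\,V^T,\qquad \Omega_2=U\sqrt S\,R^T,$$

*where $R\in\mathbb R^{N_h\times r}$ satisfies $R^TR=I$.*

### 3.1 Hidden-layer representations

The *representational similarity matrix* (RSM) of a network is $H^TH$. BGS found that it is flexible for the first two classes and unique for the last two. We recover this contrast in Appendix D, with an exact description of the flexible case.

**Corollary 3.8.** *GLS and LSS attain the same RSMs. These are the positive semidefinite matrices $T\in\mathbb R^{P\times P}$ with*

$$\operatorname{rank}T\le N_h\qquad\text{and}\qquad\operatorname{im}O\subseteq\operatorname{im}T\subseteq\operatorname{im}C.$$

*Every MRNS has RSM $ONO^T$, and every MWNS has RSM $X^TVSV^TX$.*

Thus minimising the loss restricts only the image of the RSM, whereas the MRNS and MWNS criteria each determine all of its entries.

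## 4 Implications for the rank constraints

To construct or sample solutions from a parametrisation, one needs to know exactly which parameters are allowed. The following examples show why (5) and (8) are needed. In each, $(N_i,N_h,N_o)=(3,2,1)$, so the assumptions of BGS hold, and $\Sigma_{yx}\Sigma_{xx}^+=(1,0,0)$. We take $U=S=1$ and $V=e_1$, and use the input weights

$$W'=\begin{pmatrix}1&1&0\\0&0&1\end{pmatrix},\qquad W''=\begin{pmatrix}1&0&0\\0&1&1\end{pmatrix}.$$

Both have $Q=(1,0)^T$. No readout satisfies $W_2W'=(1,0,0)$, because the first two columns of $W'$ are equal.

### 4.1 General linear solutions

BGS state their main theorem as a necessary condition, and as such it is correct. Their accompanying text also treats (4) as sufficient, which it is not. Take $X=I_3$, $Y=(1,0,0)$ and input weights $W'$. Both ranks in (4) equal $1$, yet (1) requires $W_2W'=(1,0,0)$.

### 4.2 Least-squares solutions

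For LSS, BGS impose (4) together with

$$\operatorname{rank}(HH^+\Omega_1P_{\mathrm u})\le\operatorname{rank}\big((I-HH^+)\Omega_1P_{\mathrm u}\big). \tag{9}$$

These constraints are not sufficient. Take $X=e_1$, $Y=1$ and input weights $W'$. Then (4) reads $0\le0$ and (9) reads $1\le1$, but no readout gives an LSS.

Nor is (9) necessary. Take $X=[e_1,e_2]$, $Y=(1,0)$, $\Omega_1=W''$ and $\Omega_2=(1,0)$. The product is $(1,0,0)$, so this is an LSS. However, $H=I_2$, and (9) reads $1\le0$.

## 5 Related work

**The solution manifold of linear networks.** The study of optimal two-layer linear networks goes back to Baldi and Hornik (1989). Zhou and Liang (2018) allow arbitrary data and obtain the global minima, in different coordinates, from a classification of all critical points. Achour et al. (2021) parametrise the global minima of deep networks under nondegeneracy assumptions on the data. Trager et al. (2020) and Shewchuk and Bhattacharya (2024) study all factorisations of a given matrix, the latter by decomposing hidden layers according to images and kernels. Theiss et al. (2026) extend the dissociation of function and representation to nonlinear networks.

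**Derivations of the parametrisation.** The only earlier derivation of (3) that we know is that of BGS. We keep their split of the input space and the resulting two conditions on the readout, (B.1) below. From there, BGS write down the general pseudo-inverse solution of an equation for $\Omega_2(I-QQ^+)$, reduce its homogeneous part by projector algebra that implicitly uses (6), and infer (4) from a solvability criterion. Starting from (6) replaces all three steps with one multiplication. It also avoids a gap: their criterion is the inclusion $\operatorname{im}(QQ^+\Gamma_1P_{\mathrm i})\subseteq\operatorname{im}E$, but these spaces are orthogonal, so it holds only when the first is zero. One could instead combine the general solution of a linear matrix equation (Penrose, 1955) with the pseudo-inverse of a partitioned matrix (Cline, 1964). Our proof needs neither result.

**Classical ingredients.** Lemma A.1 is one step of block Gram–Schmidt orthogonalisation, familiar from the theory of partitioned matrices (Cline, 1964; Marsaglia and Styan, 1974). Lemma C.1 is the variational formula for the nuclear norm together with its equality case, and its proof uses the standard dual certificate $UV^T$ (Srebro et al., 2004; Recht et al., 2010). We claim neither lemma as new. Theorem 3.7 was obtained for whitened inputs, under further assumptions, by Saxe et al. (2019). BGS derive Theorems 3.5 and 3.7 from Lagrange conditions and a comparison of singular value decompositions.

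## 6 Discussion

The parametrisation of BGS rests on two facts. The task fixes the readout on the representations of relevant and irrelevant inputs, and one orthogonalisation step expresses this as an explicit formula. A second such step gives the least-squares solutions. The corrected constraints change which parameters are admissible, but the central conclusion of BGS stands: optimal performance leaves the RSM largely free, while minimal representation norm or weight norm makes it unique. We have not revisited their results on generalisation, noise or nonlinear networks.

## A Notation and preliminaries

We write $\operatorname{im}F$ for the column space of $F$, so that $FF^+$ is the orthogonal projector onto $\operatorname{im}F$. Products over an empty dimension are zero, which covers the case $r=0$.

By (2), $\Sigma_{yx}\Sigma_{xx}^+=YCB^{-1}A^T=YX^+$, and so $\operatorname{im}V\subseteq\operatorname{im}A$. Multiply the equation $W_2W_1A=YCB^{-1}$ on the right by $\frac1PB^2A^T$, by $A^T$, or by $BC^T$. Each factor has full row rank, so the three results are equivalent:

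$$W_2W_1\Sigma_{xx}=\Sigma_{yx}\iff W_2W_1AA^T=USV^T\iff W_2H=MNO^T. \tag{A.1}$$

For the same reason, their right-hand sides all have rank $r$. The middle equation says that $W_2W_1$ agrees with $USV^T$ on $\operatorname{im}X$.

**Lemma A.1.** *If $\operatorname{im}J=\operatorname{im}F+\operatorname{im}G$ and $E=(I-FF^+)G$, then $JJ^+=FF^++EE^+$.*

*Proof.* The columns of $G-E$ lie in $\operatorname{im}F$, so $\operatorname{im}J=\operatorname{im}F+\operatorname{im}E$. These two summands are orthogonal, so their projectors add. ∎

## B The general linear solution

*Proof of Theorem 3.1.* Since $P_{\mathrm r}+P_{\mathrm i}+P_{\mathrm u}=I$, any input weights $\Omega_1$ can be written as in the first line of (3): take $Q=\Omega_1VS^{-1/2}$ and $\Gamma_1=\Gamma_2=\Omega_1$. Given any expression of that form, put

$$G=\Gamma_1P_{\mathrm i},\qquad E=(I-QQ^+)G.$$

We have $\Omega_1V=Q\sqrt S$, $\Omega_1P_{\mathrm i}=G$ and $\operatorname{im}X=\operatorname{im}V+\operatorname{im}P_{\mathrm i}$. Hence $\operatorname{im}H=\operatorname{im}Q+\operatorname{im}G$, and Lemma A.1 gives (6). Moreover, by (A.1), a readout $W_2$ completes $\Omega_1$ to a GLS if and only if

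$$W_2Q=U\sqrt S\qquad\text{and}\qquad W_2G=0. \tag{B.1}$$

(a) Suppose (B.1) holds. Then $Q$ has full column rank, because $U\sqrt S$ does, and

$$W_2E=-U\sqrt S\,Q^+G.$$

Multiplying (6) on the left by $W_2$ therefore gives

$$W_2=U\sqrt S\,Q^+-U\sqrt S\,Q^+GE^++W_2(I-HH^+). \tag{B.2}$$

This is the second line of (3), with $\Gamma_3=W_2$. As $Q$ and $U\sqrt S$ are both injective,

$$\operatorname{rank}(QQ^+G)=\operatorname{rank}(U\sqrt S\,Q^+G)=\operatorname{rank}(W_2E)\le\operatorname{rank}E,$$

which is (4).

(b) A readout satisfying (B.1) is injective on $\operatorname{im}Q$ and zero on $\operatorname{im}G$, which forces (5). Conversely, under (5) a linear map can be prescribed independently on these two subspaces. As the columns of $Q$ are independent, some $W_2$ satisfies (B.1), and hence (B.2). Every $\Omega_2$ in (3) then has $\Omega_2H=W_2H$, so it too gives a GLS by (A.1). ∎

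## C Partitioning of the solution manifold

*Proof of Theorem 3.3.* Keep the notation of Appendix B, and put $K=\Omega_1P_{\mathrm u}=\Gamma_2P_{\mathrm u}$. By (A.1), every GLS $(\Omega_1,W_2)$ satisfies

$$W_2\Omega_1=USV^T+W_2K,\qquad \|W_2\Omega_1\|_F^2=\|S\|_F^2+\|W_2K\|_F^2 .$$

A GLS with $K=0$ exists, by Theorem 3.1b with $\Gamma_1=\Gamma_2=0$. The LSS are therefore the pairs satisfying (B.1) and $W_2K=0$, or equivalently $W_2\Omega_1=USV^T$.

Put $D=(I-HH^+)K$. Since $\operatorname{im}\Omega_1=\operatorname{im}H+\operatorname{im}K$, Lemma A.1 gives

$$I=HH^++DD^++(I-\Omega_1\Omega_1^+). \tag{C.1}$$

For an LSS, (B.2) gives $W_2HH^+=U\sqrt S\,Q^++\Psi$, and hence $W_2D=-(U\sqrt S\,Q^++\Psi)K$. Multiplying (C.1) on the left by $W_2$ yields (7) with $\Gamma_3=W_2$. Condition (8) holds because $W_2$ is injective on $\operatorname{im}Q$ and zero on $\operatorname{im}(G+K)$.

Conversely, under (8) we can choose $W_2$ with $W_2Q=U\sqrt S$ and $W_2(G+K)=0$. Then $W_2\Omega_1=USV^T$, so this pair is an LSS and has the form (7). Changing $\Gamma_3$ in (7) leaves the product unchanged. ∎

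**Lemma C.1.** *Let $U$ and $V$ be any matrices with $r\le N_h$ orthonormal columns, and let $S$ be an $r\times r$ diagonal matrix with positive diagonal. Consider the pairs $F_1,F_2$, with inner dimension $N_h$, that satisfy $U^TF_2F_1V=S$. Among them, the minimisers of $\|F_1\|_F^2+\|F_2\|_F^2$ are exactly*

$$F_1=R\sqrt S\,V^T,\qquad F_2=U\sqrt S\,R^T,\qquad R^TR=I.$$

*Proof.* Expanding the squares and using the constraint gives

$$\|F_1\|_F^2+\|F_2\|_F^2=2\operatorname{Tr}S+\|F_1-F_2^TUV^T\|_F^2+\|(I-UU^T)F_2\|_F^2 .$$

The stated pairs exist because $r\le N_h$. They satisfy the constraint and make both squares on the right vanish, so they are minimisers.

Conversely, suppose both squares vanish, and put $R=F_2^TUS^{-1/2}$. Then $F_1=R\sqrt S\,V^T$ and $F_2=UU^TF_2=U\sqrt S\,R^T$. The constraint becomes $\sqrt S\,R^TR\sqrt S=S$, so $R^TR=I$. ∎

*Proof of Theorem 3.5.* By (A.1), every GLS satisfies $M^TW_2HO=N$. By Lemma C.1, the minimisers of $\|H\|_F^2+\|W_2\|_F^2$ under this weaker constraint are

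$$H=R\sqrt N\,O^T,\qquad W_2=M\sqrt N\,R^T,\qquad R^TR=I.$$

They satisfy $W_2H=MNO^T$, so it remains to find all $W_1$ with $W_1X=H$. Since $\operatorname{im}O\subseteq\operatorname{im}C$ and $X^+X=CC^T$, one choice is $HX^+$. The others differ from it by a matrix that vanishes on $\operatorname{im}X$, that is, by $\Gamma_2P_{\mathrm u}$ for arbitrary $\Gamma_2$. ∎

*Proof of Theorem 3.7.* By (A.1), every GLS satisfies $U^TW_2W_1V=S$. By Lemma C.1, the stated pairs are the minimisers under this weaker constraint. Their product is $USV^T$, so they are GLS. ∎

## D Hidden-layer representations

*Proof of Corollary 3.8.* The matrix $T=H^TH$ is positive semidefinite, has rank at most $N_h$, and has image $\operatorname{im}H^T$. For a GLS, $H=W_1X$ gives $\operatorname{im}H^T\subseteq\operatorname{im}C$, and $W_2H=MNO^T$ gives $\operatorname{im}O\subseteq\operatorname{im}H^T$.

Conversely, given such a $T$, factor it as $H^TH$ with $H\in\mathbb R^{N_h\times P}$. Put $W_1=HX^+$ and $W_2=MNO^TH^+$. The two inclusions give $HX^+X=H$ and $O^TH^+H=O^T$. Therefore $W_1X=H$ and $W_2W_1=MNO^TX^+=YX^+$, so this is an LSS with RSM $T$.

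Finally, $H=R\sqrt N\,O^T$ for an MRNS and $H=R\sqrt S\,V^TX$ for an MWNS. The stated RSMs follow from $R^TR=I$. ∎
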